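\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Sy}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Wg}{Wg}

\title{Identification of Quantum Causal Influences\\ without Causal Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal identification ordinarily starts from assumptions about hidden common
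causes, since classical observations alone can never establish a causal effect.
Friend and Kissinger carried the problem into quantum theory, with projective
measurements as observations, and found some diagrams from which effects can be
identified and others from which they cannot. We show that in a closed quantum
system, a long enough observation makes such assumptions unnecessary. First, for
every finite system evolving under a fixed unitary, the statistics of repeated
projective measurement of a subsystem determine the effect of every intervention
on that subsystem. We then find how long is long enough under Haar-random
dynamics. Suppose one qubit is observed $n$ times, after which $k$ qubits are
observed and $h$ remain hidden. There is a sharp threshold at
$h=k+n\log_2(5/2)$. Below it, provided $k$ is at least an arbitrarily small fixed
fraction of $n+k+h$, the observations determine all causal effects exactly, even
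against rival explanations with unlimited hidden systems. Above it, they
determine no interventional probability beyond those they determine in every
model with the same temporal order.
\end{abstract}

\section{Introduction}

To identify a causal effect is to compute the consequences of an intervention
from data gathered without performing it. In classical statistics this always
takes qualitative knowledge in addition to the data \cite{Pearl}. Any record of
observations might have been written in advance by a hidden common cause, in
which case no intervention would have any effect. The assumed causal diagram is
what excludes explanations of that kind.

Friend and Kissinger \cite{FK} formulated a quantum version of the problem, in
which a model is a circuit with holes, an observation is a projective measurement
at a hole, and an intervention is an arbitrary instrument. They proved a
front-door criterion and a more general sufficient condition on the diagram.
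Identification for Markovian models was later treated in \cite{BFK}. They also
showed that identification can fail when a single hidden wire bypasses a hole.
That failure concerns the most ordinary situation in the physics of open systems,
a probe that interacts repeatedly with one environment, where a hidden wire
bypasses \emph{every} hole. The shape of the diagram gives no help there.

There are signs that quantum data can sometimes do the work of assumptions.
Certain correlations between projective measurements have no common-cause
explanation \cite{FJV}. Ried et al.\ \cite{Ried} reconstructed the causal relation
between two qubits, up to a sign, on the promise that it is a mixture of a unitary
channel and a maximally entangled state. They asked what happens for general
mechanisms and for arbitrarily many systems, and Friend and Kissinger suggested
that coherence might rescue some of their own unidentifiable scenarios. Later work
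treats two-qubit structures \cite{KB} and the causal order of memoryless processes
\cite{Hayashi}. For processes with memory, Milz, Pollock, and Modi \cite{MPM}
described what restricted instruments reveal by linear inversion. White et al.\
\cite{White} added the constraint of positivity. For three-step processes under
unitary control they found numerically that it leaves little ambiguity, and they
attributed this to the processes' relative purity.

This article shows that observation alone can identify completely confounded
processes with arbitrarily many holes, and locates the point at which it starts
to do so. Our notion of identification is strong. The observer trusts her
measurements and knows their statistics, but assumes nothing about the wiring of
the hidden systems, their dimension, or their purity. Hypotheses such as
unitarity describe the processes for which the inference succeeds, and the
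observer does not need to know that they hold.

Our first result is that every finite closed system with time-independent
dynamics is identified in this sense. The proof is short, but it rests on
Poincar\'e recurrence and uses unboundedly long records. Our main result concerns
the time required when the dynamics is Haar-random, as in the ensemble of
Figueroa-Romero, Modi, and Pollock \cite{FMP}. Let a qubit be observed $n$ times,
let $k$ qubits be observed at the end, let $h$ qubits remain hidden, and put
$m=n+k+h$. For any fixed $\varepsilon>0$, the whole process is identified with
probability tending to one if
\[
  k\ge\varepsilon m \qquad\text{and}\qquad
  h\le k+n\log_2\tfrac52-\varepsilon m .
\]
If instead $h\ge k+n\log_2\frac52+\varepsilon m$, then with probability tending to
one, the effect of setting a hole on the final system is undetermined at every
hole. For a probe of dimension $d$, the number $5/2$ becomes $(d^2+1)/2$. The
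threshold may be compared with Page's transition at $h=k$ for a random state
\cite{Page}: each projective observation of a qubit counts for
$\log_2(5/2)\approx1.32$ additional visible qubits.

That positivity can replace a rank assumption is familiar from compressed-sensing
tomography \cite{Gross,KKD}, and we use a dual certificate built from a Neumann
series, as Cand\`es and Recht did \cite{CR}. Those results draw their randomness
from the measurements. Here the measurements are fixed by the meaning of
observation, and the unknown operator has the sequential structure of a circuit.
Our main tool is a comparison between diagrams evaluated on a random circuit and
the same diagrams evaluated on a \emph{smaller} Gaussian matrix.

The results bear on the characterization of non-Markovian dynamics, since below
the threshold projective measurements suffice for complete process tomography.
They also bear on the interpretation of projective measurement as observation.
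Whether it leaves a gap between seeing and doing turns out to depend on the size
of what is hidden, in a way that has no classical counterpart.

\section{Preliminaries}

Following \cite{FK}, a \emph{model} is an acyclic circuit of quantum channels with
holes, called \emph{loci}, into which instruments can be plugged. We consider loci
$X_1,\dots,X_n$ of dimension $d\ge2$ and a final locus $Y$ of dimension $F$. The
system leaving $Y$ is discarded. Dilating all channels gives a Hilbert space
$\mathcal K$ and a multilinear map $v:M_d^{\,n}\to\C^F\otimes\mathcal K$, such that
Kraus operators $A_1,\dots,A_n$ and outcome vector $y$ occur with probability
$\|(\langle y|\otimes1)\,v(A_1,\dots,A_n)\|^2$. Throughout,
\[
  D=d^2,\qquad s=\frac{D+1}{2},\qquad N=D^nF .
\]
We give $M_d$ the inner product $d\tr(A^\dagger B)$, and identify it with $\C^D$
through an orthonormal basis $\sigma_1,\dots,\sigma_D$ of Hermitian matrices.
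Hermitian matrices are then exactly the real vectors. Transposes of operators on
$\C^D$ refer to this basis.

\begin{defn}
Let $g:(\C^D)^{\otimes n}\otimes\C^F\to\mathcal K$ be the linear map
\[
  g(A_1\otimes\dots\otimes A_n\otimes\bar y)=(\langle y|\otimes1)\,v(A_1,\dots,A_n).
\]
The \emph{process operator} of the model is the $N\times N$ matrix $W=g^\dagger g$.
\end{defn}

The operator $W$ is positive semidefinite with trace one. It determines the
probabilities of all interventions, and hence all the interventional channels of
\cite{FK}. Up to complex conjugation it is the state obtained by keeping $Y$ and
exchanging the system at each $X_t$ with half of a maximally entangled pair.

Call a model \emph{ordered} if its loci occur in the order $X_1,\dots,X_n,Y$. Write
the $t$th copy of $M_d$ as $I_t\otimes O_t$, for the systems arriving at and leaving
$X_t$, and put $I_{n+1}=\C^F$. By the realization theorem for combs \cite{CDP}, an
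operator $W\ge0$ comes from an ordered model if and only if it has the form
\begin{equation}\label{eq:comb}
  W=\frac1N+\sum_{t=1}^{n+1}\Delta_t\otimes\omega_t,
  \qquad \tr_{I_t}\Delta_t=0 .
\end{equation}
Here $\Delta_t$ acts on $I_1O_1\cdots I_{t-1}O_{t-1}I_t$, and $\omega_t$ is maximally
mixed on the remaining factors. Explicitly,
$\Delta_t=W_t-(\tr_{I_t}W_t)\otimes1/\dim I_t$, where $W_t$ is the process operator
of the circuit truncated so that its $t$th locus is final.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the
Hilbert--Schmidt norm. The norm of a map between matrix spaces is taken with
respect to $\|\cdot\|_2$ unless stated otherwise.

\section{Observationally equivalent models}

An \emph{observation} is a projective measurement, possibly degenerate or trivial,
with outcomes $\rho\mapsto P\rho P$. Two models are \emph{observationally
equivalent} if they agree on the probabilities of all combinations of observation
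outcomes. Let $\Sy$ be the map on $N\times N$ matrices that applies
$M\mapsto(M+M^T)/2$ at each $X_t$ and does nothing at $Y$. It is an orthogonal
projection.

\begin{prop}\label{prop:sym}
Process operators $W$ and $W'$ are observationally equivalent if and only if
$\Sy W=\Sy W'$.
\end{prop}
\begin{proof}
The observational probabilities are the inner products of $W$ with the operators
$|P_1\rangle\langle P_1|\otimes\dots\otimes|P_n\rangle\langle P_n|\otimes|\bar
y\rangle\langle\bar y|$. The last factors span $M_F$. It therefore suffices to show
that the real symmetric matrices $|P\rangle\langle P|$ span all real symmetric
matrices. Suppose a symmetric bilinear form $b$ on Hermitian matrices has
$b(P,P)=0$ for every projector $P$. If $PP'=0$, then $P+P'$ is a projector, so
$b(P,P')=0$. By the spectral theorem $b(A,A)=0$ for all Hermitian $A$, so $b=0$.
\end{proof}

If $Y$ consists of several qubits, the same proof shows that it is enough to
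measure them separately.

\begin{defn}
A model with process operator $W$ is \emph{identified without assumptions} if $W$ is
the only positive semidefinite matrix $W'$ with $\Sy W'=\Sy W$.
\end{defn}

The rivals $W'$ include all models of all diagrams on the given loci, with hidden
systems of any dimension and with the $X_t$ in any order. When the definition is
met, $W$ is recovered from the data by solving a semidefinite feasibility problem.

\begin{example}
No classical model with a non-zero causal effect has the analogous property. A
hidden source can sample the entire record from the observed distribution and
deliver one entry to each locus, while everything leaving a locus is discarded.
\end{example}

\begin{example}\label{ex:do}
Let $F\ge2$. Setting $X_t$ to a pure state $\phi$ is the intervention with Kraus
operators $A_j=|\phi\rangle\langle j|$. Put $Q=\sum_j|A_j\rangle\langle A_j|$. Then
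$Q^T=\sum_j|A_j^\dagger\rangle\langle A_j^\dagger|$ has a different range, so
$\tr Q(Q-Q^T)=\frac12\|Q-Q^T\|_2^2>0$. Let $\Delta$ be the tensor product of $Q-Q^T$
at $X_t$, of $|\bar y\rangle\langle\bar y|-1/F$ at $Y$, and of
$|1_d\rangle\langle1_d|$ at the other loci. Then $\Sy\Delta=0$ and $\tr_Y\Delta=0$.
By \eqref{eq:comb}, for small $c>0$ the operators $1/N\pm c\Delta$ come from
observationally equivalent ordered models. They disagree on the probability of
$y$ when $X_t$ is set to $\phi$ and the other loci are left alone.
\end{example}

\section{Recurrent scenarios}

We begin with an unending sequence of loci. A \emph{sequential model} consists of a
unit vector $\psi\in\C^d\otimes\mathcal M_1$ and isometries
$V_t:\C^d\otimes\mathcal M_t\to\C^d\otimes\mathcal M_{t+1}$, where the $\mathcal M_t$
are arbitrary Hilbert spaces. A finite sequence of Kraus operators, acting on
$\C^d$, produces the vector
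\[
  v(A_1,\dots,A_T)=A_TV_{T-1}\cdots A_2V_1A_1\psi .
\]
Mixed states and noisy dynamics are included by dilation. Call the model
\emph{recurrent} if all $\mathcal M_t$ are one finite-dimensional space and all $V_t$
are one unitary $U$.

\begin{thm}\label{thm:rec}
If a sequential model agrees with a recurrent model on all finite sequences of
observations, then they agree on all finite sequences of interventions.
\end{thm}
\begin{proof}
Let $v$ be the recurrent model and $v'$ the other. By Proposition~\ref{prop:sym},
$\|v'\|=\|v\|$ on every sequence of Hermitian matrices. Fix projectors $P_i,Q_i$ for
$1\le i\le n$. We show that the norms also agree on $(Q_1P_1,\dots,Q_nP_n)$. Given
$\delta>0$, compactness of the unitary group provides $k>n$ with
$\|U^k-1\|\le\delta$. Implied constants below depend only on $d$ and $n$.

Consider a sequence of contractions, at most $2n$ of them different from $1$, which
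has $A$ at time $t$, has $B$ at time $t+k$, and has identities in between. We claim
that replacing $(A,B)$ by $(1,BA)$ changes $v'$ by $O(\delta)$. The operator $B$ and
everything after it act on both vectors as the same contraction, so we may assume
that $B=1$ and that the sequence ends there. By expanding the non-identity entries
in a fixed basis of projectors, we may assume that they are projectors, with $A=P$.
The difference is then
\[
  v'(\dots,P,1,\dots,1,1-P)-v'(\dots,1-P,1,\dots,1,P).
\]
Each term has the same norm as it does for $v$. That norm is at most $\delta$, since
$\|(1-P)U^kP\|$ and $\|PU^k(1-P)\|$ are at most $\delta$. This proves the claim, which
holds for $v$ as well.

For $i=n,n-1,\dots,1$ in turn, use the claim $2i$ times to move $Q_iP_i$ from time $i$
to time $i+2ik$. Then use it in reverse to put $P_i$ at time $i+(2i-1)k$ and $Q_i$ at
time $i+2ik$. Entries already treated lie after time $i+2ik$, so each move is
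allowed. The final sequence is Hermitian. Hence $\|v'\|$ and $\|v\|$ differ by
$O(\delta)$ on the original sequence, and therefore agree on it.

Products of two rank-one projectors give non-zero multiples of
$|\phi\rangle\langle\chi|$ for all non-orthogonal $\phi,\chi$. By continuity, the two
models agree on all measure-and-prepare outcomes. These span all operations at
each locus.
\end{proof}

\section{Scrambling scenarios}

Theorem~\ref{thm:rec} gives no bound on the length of the record. For random
dynamics, a length linear in the number of hidden qubits will suffice.

\begin{defn}
Let $F$ be a multiple of $d$, let $E\ge1$, and put $r=EF$. Fix factorizations
$\C^r=\C^d\otimes\C^{r/d}=\C^F\otimes\C^E$ and a unit vector $\psi$. The
\emph{scrambling model} is
\[
  v(A_1,\dots,A_n)=U_n(A_n\otimes1)U_{n-1}\cdots U_1(A_1\otimes1)U_0\psi,
\]
where $U_0,\dots,U_n$ are independent Haar-random unitaries and $\mathcal K=\C^E$ is
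hidden. Its \emph{size} is $m=n+\log_2r$.
\end{defn}

For $F=d$ this is the random-interaction ensemble of \cite{FMP}. The range of $\Sy$
has dimension $s^nFN$, and a Hermitian matrix of rank $E\ll N$ has about $2EN$
parameters. This suggests a threshold at $E\approx s^nF$, which
Theorems~\ref{thm:id} and~\ref{thm:nonid} will establish.

In \cite{FK}, a model is called \emph{positive} if every non-zero joint state leaving
the loci and every non-zero joint effect on the arriving systems give a non-zero
number. Since $s>d$, the next statement shows that there are positive models on
both sides of the threshold. In particular, identification will not depend on any
outcome being impossible.

\begin{prop}
If $E\ge4d^nF$, the scrambling model is almost surely positive.
\end{prop}
\begin{proof}
We need $gx\ne0$ for all non-zero $x$ that are products across
$O_1\cdots O_n\mid I_1\cdots I_{n+1}$. The rays of such $x$ form a manifold of real
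dimension less than $4d^nF$. Fix $x$ and contract it with the circuit one step at a
time. If $gx=0$, some step takes a non-zero tensor to zero. The unitary $U$ of that
step then satisfies an equation $\sum_j(B_j\otimes1)Uw_j=0$, determined by $x$ and the
earlier unitaries, with the $w_j$ linearly independent and $B_1\neq0$. Here $B_j\in
M_d$, or $B_j$ is a functional on $\C^F$ at the last step. This amounts to at least
$\min(r/d,E)=E$ independent complex linear conditions. The tangent spaces $T$ of
the unitary group satisfy $T\cap iT=0$, so the solutions have real codimension at
least $E$ in that group. The semialgebraic set of pairs (ray, unitaries) with $gx=0$
thus has smaller dimension than the space of unitaries, and its projection is null.
\end{proof}

\section{Two estimates for diagrams}

Fix $d$ and $\varepsilon\in(0,1]$, and put $\eta=2^{-\varepsilon m/4}$. In this section
$m$ need only be an upper bound for $n+\log_2(EF)$. For a random variable
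$\xi\ge0$, write $\xi\prec b$ if for every $q\ge1$ and $c>0$ we have
$(\Ex\xi^q)^{1/q}\le2^{cm}b$ for all large $m$. All such bounds will be uniform in
$n,E,F$ and in the indices $k$ below. The relation respects products and sums of
polynomially many terms. By Markov's inequality, it implies $\xi\le2^{cm}b$ outside
an event of probability $2^{-2m}$, for any fixed $c>0$ and large $m$.

We need a family of maps interpolating between $\Sy$ and the identity. With matrix
units $e_{ab}$, define maps on $M_D$ by
\[
  \mathsf I(M)=M,\quad
  \mathsf T(M)=D\sum_{a,b}e_{ab}Me_{ab}=DM^T,\quad
  \mathsf C(M)=D\sum_{a,b}e_{ab}Me_{ba}=D\tr(M)1 .
\]
Let $\lambda=1/(D+1)$. For $k\ge1$, put
\[
  \theta_k=\begin{cases}(1-\lambda^k)\mathsf I+\lambda^k\mathsf T,&k\text{ odd},\\
                        (1-\lambda^k)\mathsf I+\lambda^k\mathsf C,&k\text{ even},\end{cases}
  \qquad\qquad \Theta_k=\theta_k^{\otimes n}\otimes\id_Y .
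\]
Then $\Theta_1=\kappa\Sy$, where $\kappa=(D/s)^n$. The eigenvalues of $\mathsf T$ are
$\pm D$, those of $\mathsf C$ are $0$ and $D^2$, and each of
$\mathsf I,\mathsf T,\mathsf C$ has trace $D^2$. As an operator on Hilbert--Schmidt
space, $\Theta_k$ therefore satisfies
\begin{equation}\label{eq:theta}
  0\le\Theta_k\le\kappa,\qquad \operatorname{Tr}\Theta_k=N^2 .
\end{equation}
It commutes with taking adjoints, and with conjugation by the group
$\Gamma=O(D)^{\otimes n}\otimes U(F)$, which acts irreducibly on $\C^N$.

For an $E\times N$ matrix $G$, define \emph{rectangular} and \emph{square terms}
recursively. The matrix $G^\dagger$ is a rectangular term. If $R_1,R_2$ are
rectangular terms, then $\Theta_k(R_1R_2^\dagger)$ is a square term. If $Z$ is a square
term and $R$ is a rectangular term, then $ZR$ is a rectangular term. We will use the
square terms $Z_k=\Theta_k(G^\dagger G)$, and the following real-linear operators on
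$N\times E$ matrices:
\[
  \cL(R)=\Theta_1(RG)G^\dagger,\qquad \cA_0=\id,\qquad
  \cA_k(R)=\begin{cases}\Theta_k(G^\dagger R^\dagger)G^\dagger,&k\text{ odd},\\
                        Z_kR,&k\ge2\text{ even}.\end{cases}
\]
Our first estimate says that for a Gaussian matrix, all of these stay bounded up to
the threshold.

\begin{prop}\label{prop:gauss}
Let $G$ have independent centred complex Gaussian entries of variance $1/N$, and let
$E,F$ be any positive integers with $E\le2s^nF$. Then every term of bounded length
has operator norm $\prec1$. Also $\|\cL\|\prec1$ and $\|\cA_k\|\prec1$.
\end{prop}
\begin{proof}
We use two known inequalities. For $a\times b$ matrices $B_j$ and independent
standard Gaussians $\gamma_j$, the matrix Gaussian series bound \cite{Tropp} gives
\begin{equation}\label{eq:series}
  \Big(\Ex\Big\|\sum_j\gamma_jB_j\Big\|^q\Big)^{1/q}
  \le C_q\sqrt{\log(a+b)}\,
  \max\Big(\Big\|\sum_jB_jB_j^\dagger\Big\|,\Big\|\sum_jB_j^\dagger B_j\Big\|\Big)^{1/2}.
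\end{equation}
For a matrix-valued polynomial $f$ in $G$ and $\bar G$, with real derivative
$\partial f$, and for a seminorm $\nu$, Pisier's inequality
\cite[Theorem~2.2]{Pisier} gives
$\Ex\,\nu(f-\Ex f)^q\le(\pi/2)^q\,\Ex\,\nu(\partial f_G(G'))^q$. Here $G'$ is an
independent copy of $G$. Let $\gamma$ be a standard complex Gaussian matrix of the
same shape as $f$. Given $G$, the covariance of $\partial f_G(G')$ is at most
$\|\partial f_G\|^2/N$ times that of $\gamma$. Adding an independent Gaussian to make
up the difference can only increase $\Ex\,\nu^q$, by Jensen's inequality. Thus
\begin{equation}\label{eq:pisier}
  \|\partial f\|\prec1\ \text{ and }\ \nu(\gamma)\prec\sqrt N
  \qquad\Longrightarrow\qquad \nu(f-\Ex f)\prec1 .
\end{equation}

First we find seminorms to which this applies. Write $\Theta=\Theta_k$, and let $T_j$
be the images under $\Theta^{1/2}$ of an orthonormal basis of matrices. The sums
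$\sum_jT_jT_j^\dagger$ and $\sum_jT_j^\dagger T_j$ do not depend on the basis, so they
commute with $\Gamma$. By \eqref{eq:theta} both equal $N\cdot1$. Hence
$\|\Theta^{1/2}(\gamma)\|\prec\sqrt N$ by \eqref{eq:series}.

For an $N\times E$ matrix $R$, let $\mu(R)$ be the norm of the map
$M\mapsto\Theta^{1/2}(M)R$. Taking the adjoint of this map gives
\begin{equation}\label{eq:mu}
  \|\Theta^{1/2}(RR'^\dagger)\|_2=\|\Theta^{1/2}(R'R^\dagger)\|_2\le\mu(R)\,\|R'\|_2 .
\end{equation}
For $R=\gamma$, the map is a Gaussian series with coefficients
$B_{ie}(M)=\Theta^{1/2}(M)|i\rangle\langle e|$. Since $E\kappa\le2N$,
\[
  \sum_{i,e}\|B_{ie}M\|_2^2=E\,\|\Theta^{1/2}M\|_2^2\le2N\|M\|_2^2,\qquad
  \sum_{i,e}\|B_{ie}^\dagger R'\|_2^2=\sum_j\|T_j^\dagger R'\|_2^2=N\|R'\|_2^2 .
\]
So $\mu(\gamma)\prec\sqrt N$. Also $\|\gamma\|\prec\sqrt N$ and
$\|\gamma\|_2\prec\sqrt{NE}$ for $\gamma$ of shape $N\times E$. A rectangular term $R$ is
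odd in $G$, so $\Ex R=0$. Therefore, for every $k$,
\begin{equation}\label{eq:rect}
  \|\partial R\|\prec1\qquad\Longrightarrow\qquad
  \mu(R)\prec1,\quad\|R\|\prec1,\quad\|R\|_2\prec\sqrt E .
\end{equation}

Now we show by induction that $\|\partial R\|\prec1$ for rectangular terms and that
$\|Z\|\prec1$ for square terms. The case $R=G^\dagger$ is clear. Suppose the derivative
bound holds for $R_1,R_2,R_3$. Put $M=\Theta^{1/2}(R_1R_2^\dagger)$ and
$Z=\Theta^{1/2}M$. By \eqref{eq:mu} and \eqref{eq:rect},
\[
  \|\partial M\|\le\mu(R_2)\|\partial R_1\|+\mu(R_1)\|\partial R_2\|\prec1,
  \qquad \|M\|_2\prec\sqrt E .
\]
Applying \eqref{eq:pisier} to $M$, with $\nu=\|\Theta^{1/2}(\cdot)\|$, gives
$\|Z-\Ex Z\|\prec1$. The mean $\Ex Z$ commutes with $\Gamma$, so it is scalar, and
\[
  \|\Ex Z\|\le N^{-1/2}\,\Ex\|Z\|_2\prec\sqrt{\kappa E/N}\le\sqrt2 .
\]
Thus $\|Z\|\prec1$. Moreover
$\|\partial(ZR_3)\|\le\mu(R_3)\|\partial M\|+\|Z\|\,\|\partial R_3\|\prec1$, which completes
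the induction. Finally, by \eqref{eq:mu}, the operator $\cL$ and the odd $\cA_k$ have
norm at most $\mu(G^\dagger)^2$ for the appropriate $k$. The even $\cA_k$ with $k\ge2$
have norm $\|Z_k\|$.
\end{proof}

Next we pass to the matrix $g$ of the scrambling model. Let $B(g)$ be an expression
of bounded length, built from $g$ and $g^\dagger$ by products, adjoints, and the maps
$\Theta_k$. It may contain one occurrence of a free $N\times E$ matrix $R$, in which
case we regard it as a linear or antilinear operator. Picture $B$ as a string
diagram. Each $g$ is a box with $n$ locus wires, one $Y$-wire, and one hidden wire.
Each $\Theta_k$ leaves the $Y$-wires alone, and applies the same non-negative
combination of wirings at every locus.

To \emph{contract} a chosen pair $g,g^\dagger$ is to replace the products of their
entries, $g_i\bar g_j$, by $\delta_{ij}/(NE)$. Let $B^\circ$ denote $B$ minus its
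contraction. The next estimate makes $B^\circ$ small without computing any
cancellation specific to $B$. Its proof uses the expansion in permutations familiar
from random tensor networks \cite{RTN}.

\begin{prop}\label{prop:compare}
Let $L\ge2^{\varepsilon m-1}$, and let $(E_0,F_0)$ be a pair of positive integers equal
to either \textup{(a)} $(E,F/L)$ or \textup{(b)} $(E/L,F)$. Let $g_0$ be an
$E_0\times D^nF_0$ matrix of independent centred complex Gaussians of variance
$1/(D^nE_0F_0)$. If $\|B(g_0)\|\prec b$, then $\|B(g)\|\prec b$. If moreover the chosen
pair is joined by a $Y$-wire in case \textup{(a)}, or by a hidden wire in case
\textup{(b)}, then $\|B^\circ(g)\|\prec\eta b$.
\end{prop}
\begin{proof}
We treat case (a). Case (b) is the same with the two kinds of wire exchanged.

Regard $B$ as a matrix, and fix an integer $w$. Then $\tr(B^\dagger B)^w$ is a closed
diagram with, say, $q$ copies of $g$ and $q$ copies of $\bar g$. The hidden wires match
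these according to some $\alpha\in S_q$, and the $Y$-wires according to some
$\beta\in S_q$. At each locus, the $2q$ wires are joined by the same non-negative
combination $\mathsf t$ of pairings. Hidden loops and $Y$-loops that meet no box
contribute a factor between $1$ and $2^{Cm}$, with $C$ independent of $w$. Omit them,
and call the remainder $\cN(g)$. For $B^\circ$ we get the diagram $\cN^\circ(g)$, in
which the contraction is subtracted from each of $j=2w$ disjoint pairs. We prove
\begin{equation}\label{eq:moment}
  |\Ex\,\cN^\circ(g)|\le C_q\,(n+1)^jL^{-j/4}\;\Ex\,\cN(g_0),
\end{equation}
allowing also $j=0$. Since $\cN(g_0)\le2^{Cm}\|B(g_0)\|^{2w}$, both claims follow by
taking $2w$th roots with $w$ large.

For $\pi,\tau\in S_q$, let $\dist(\pi,\tau)$ be the least number of transpositions
taking one to the other. It equals $q$ minus the number of cycles of
$\pi^{-1}\tau$. Let $u(\pi)\ge0$ be $D^{-q}$ times the value of $\mathsf t$ when its
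wires are closed up according to $\pi$. Wick's formula gives a sum of non-negative
terms,
\begin{equation}\label{eq:wick}
  \Ex\,\cN(g_0)=\sum_\pi u(\pi)^n\,E_0^{-\dist(\pi,\alpha)}F_0^{-\dist(\pi,\beta)} .
\end{equation}

For the scrambling model, view the entries of $g$ as a unit vector with density
matrix $\rho$. It is prepared from $\psi$ by alternating the channels
$\Phi_t=U_t(\cdot)U_t^\dagger$ with the isometry $\sum_a|a\rangle\otimes\sigma_a\otimes1$,
which emits one locus wire. Let $\cD$ be the completely depolarizing channel on
$\C^r$. Replacing every $\Phi_t$ by $\cD$ gives the maximally mixed state $1/(NE)$. By
telescoping, $\rho-1/(NE)$ is therefore a sum of $n+1$ circuits. In the $t$th of
these, $\Phi_0,\dots,\Phi_{t-1}$ are each followed by $\cD$, and $\Phi_t$ is followed by
$\id-\cD$. Number the copies so that the two members of each chosen pair share a
number $c$; then $\beta(c)=c$. Expand each chosen pair by the telescoping sum, and
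consider one of the resulting $(n+1)^j$ summands.

Let $[\pi]$ be the permutation operator on $(\C^r)^{\otimes q}$. The Weingarten
formula \cite{CS} states that, for $r\ge q$,
\[
  \Ex\,\Phi_t^{\otimes q}(M)=\sum_{\pi,\tau}r^q\Wg(\pi^{-1}\tau)\,
  \tr([\pi]^\dagger M)\;r^{-q}[\tau],
  \qquad |r^q\Wg(\pi^{-1}\tau)|\le\Big(1+\frac{C}{r}\Big)\Big(\frac Cr\Big)^{\dist(\pi,\tau)} .
\]
From here on, $C$ depends on $q$ and $d$. The expectation of our summand thus becomes
a sum over paths in $S_q$, with at most $(n+1)(q+2)$ steps. The pure initial state
gives weight $1$ to every starting point. Each unitary gives a step with the weight
just stated. The other weights are as follows.

\emph{Depolarization.} If $\tau(c)=c$, then $\cD$ on copy $c$ fixes $[\tau]$. Otherwise
it sends $[\tau]$ to $r^{-1}[\tau']$, where $\tau'$ is $\tau$ with $c$ removed from its
cycle, so that $\dist(\tau,\tau')=1$. Hence $\cD$ and $\id-\cD$ give steps of absolute
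weight at most $r^{-\dist}$. Moreover $\id-\cD$ annihilates $[\tau]$ when $\tau(c)=c$.
On a contributing path, therefore, \emph{each chosen $c$ is moved by some
permutation}.

\emph{Loci.} The step from $\tau$ to $\pi$ across a locus has weight
\[
  r^{-q}\,(r/d)^{q-\dist(\tau,\pi)}\sum_{\mathbf a,\mathbf b}
  \mathsf t_{\mathbf a\mathbf b}\,
  \tr\big([\pi]^\dagger\sigma_{\mathbf a}[\tau]\sigma_{\mathbf b}\big),
  \qquad \sigma_{\mathbf a}=\sigma_{a_1}\otimes\dots\otimes\sigma_{a_q},
\]
with the trace taken on $(\C^d)^{\otimes q}$. For $\pi=\tau$ this is $u(\tau)$, because
$\tr\sigma_a\sigma_b=\delta_{ab}/d$. In general, $\sum_a\sigma_a\otimes\sigma_a$ is $1/d$
times the swap, so each pairing in $\mathsf t$ contributes $d^{-q}$ times $d$ to the
power of a number of loops. Changing $\pi$ by a transposition changes that number by
at most one. The weight thus lies between $0$ and $u(\tau)(d^2/r)^{\dist(\tau,\pi)}$.

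\emph{Outputs.} A path ending at $\tau$ receives the factor
$E^{-\dist(\tau,\alpha)}F^{-\dist(\tau,\beta)}$.

Consider a contributing path of total length $\ell$ ending at $\tau$, and let $\pi$
maximize $u$ along it. Since $r=EF$ and $r\ge L$, for large $m$ its absolute weight is
at most
\[
  2C^\ell\,u(\pi)^n\,E^{-\ell_\alpha}F^{-\ell_\beta},\qquad
  \ell_\alpha=\ell+\dist(\tau,\alpha),\quad \ell_\beta=\ell+\dist(\tau,\beta).
\]
By the triangle inequality, $\ell_\alpha\ge\dist(\pi,\alpha)$ and
$\ell_\beta\ge\dist(\pi,\beta)$. Each of the $j$ chosen numbers is moved somewhere on the
path and fixed by $\beta$, and a transposition affects only two numbers. So
$\ell_\beta\ge j/2$, whence $\ell_\beta\ge j/4+\ell/2$. Writing $F=LF_0$ and using
\eqref{eq:wick}, we bound the weight by
\[
  2L^{-j/4}\,(CL^{-1/2})^\ell\;\Ex\,\cN(g_0).
\]
The sum of $(CL^{-1/2})^\ell$ over all paths is at most
$q!\,(1+q!\,CL^{-1/2})^{(n+1)(q+2)}$. This is bounded, since $L$ is exponential in $m$,
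and \eqref{eq:moment} follows.
\end{proof}

\section{Identification below the threshold}

\begin{thm}\label{thm:id}
Fix $d\ge2$ and $\varepsilon\in(0,1]$. For all sufficiently large $m$, a scrambling
model of size $m$ with
\[
  F\ge2^{\varepsilon m}\qquad\text{and}\qquad
  E\le2^{-\varepsilon m}\Big(\frac{d^2+1}{2}\Big)^{n}F
\]
is identified without assumptions with probability at least $1-2^{-m}$. On the same
event, every $W'\ge0$ satisfies
$\|W'-W\|_2\le2^{Cm}\|\Sy(W'-W)\|_2$, where $C$ depends only on $d$.
\end{thm}

We will construct a Hermitian $Z$ in the range of $\Sy$ which equals $1$ on the
support of $W$ and is strictly less than $1$ on its orthogonal complement. The
expectation of $1-Z$ can be computed from observations, and its vanishing confines
any rival to the support of $W$.

\begin{proof}
Put $G=\sqrt E\,g$ and $F_0=\lceil E/s^n\rceil$. Then $L=F/F_0\ge2^{\varepsilon m-1}$, and
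Proposition~\ref{prop:gauss} applies to $\sqrt E\,g_0$ with dimensions $(E,F_0)$. By
Proposition~\ref{prop:compare}(a), its bounds and products of them hold for $G$ too.
They improve by a factor $\eta$ when we subtract the contraction of a pair joined by
a $Y$-wire.

\medskip\noindent\emph{Approximate identities.} First we show that
\begin{gather}
  \|GG^\dagger-1\|\prec\eta,\qquad \|Z_kG^\dagger-G^\dagger\|\prec\eta,\qquad
  \|Z_k^2-Z_{2k}\|\prec\eta,\label{eq:approx1}\\
  \|\cL-\id\|\prec\eta,\qquad \|\cA_1\cA_k-\cA_{k+1}\|\prec\eta.\label{eq:approx2}
\end{gather}
The last is trivial for $k=0$. In every other case it suffices to exhibit the second
expression as a contraction of the first. Contraction replaces a factor
$G(M\otimes1_Y)G^\dagger$ by $D^{-n}\tr M$, and this can be computed locus by locus.
The first estimate is immediate. Each of $\mathsf I,\mathsf T,\mathsf C$, written as
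$\sum_ja_j(\cdot)b_j$, satisfies $\sum_ja_j\tr(b_j)/D=1$. So $\Theta_k(RG)G^\dagger$
contracts to $R$, which gives the second and fourth estimates.

For the remaining two, write $\Theta_k=\sum_ja_j(\cdot)b_j$ and
$\Theta_1=\sum_ia'_i(\cdot)b'_i$, and contract the bracketed pairs in
\begin{align*}
  Z_k^2&=\textstyle\sum_{i,j}a_iG^\dagger\,[Gb_ia_jG^\dagger]\,Gb_j,\\
  \cA_1\cA_kR&=\textstyle\sum_{i,j}a'_iG^\dagger R^\dagger b_j^\dagger G^\dagger\,
     [Ga_j^\dagger b'_iG^\dagger]&&(k\text{ even}),\\
  \cA_1\cA_kR&=\textstyle\sum_{i,j}a'_iG^\dagger Gb_j^\dagger R\,
     [Ga_j^\dagger b'_iG^\dagger]&&(k\text{ odd}).
\end{align*}
At a single locus, the two maps merge into
$D^{-1}\sum_{i,j}\tr(b_ia_j)\,a_i(\cdot)b_j$ in the first line, and into
$D^{-1}\sum_{i,j}\tr(a_j^\dagger b'_i)\,a'_i(\cdot)b_j^\dagger$ in the others. Since
$\tr(e_{ab}e_{a'b'})=\delta_{ba'}\delta_{ab'}$, both operations obey the same rules.
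The map $\mathsf I$ with any of the three gives $\mathsf I$. Two copies of $\mathsf T$,
or two of $\mathsf C$, give $\mathsf C$. One of each gives $\mathsf T$. Hence $\theta_k$
and $\theta_l$ merge into $\theta_{k+l}$, as required.

Let $p$ be a power of two with $m\le p<2m$. For $k\ge p$ and large $m$,
\begin{equation}\label{eq:limit}
  \|\Theta_k-\id\|\le\big(1+(D^2+1)\lambda^k\big)^n-1\le2^{-m}.
\end{equation}
This holds with respect to either the Hilbert--Schmidt norm or the operator norm,
since $\mathsf T$ and $\mathsf C$ have completely bounded norm $D^2$.

\medskip\noindent\emph{Solving $ZG^\dagger=R$.} Let $\cR$ be the real space of
$N\times E$ matrices $R$ for which $GR$ is Hermitian. Define
\[
  \cJ=\sum_{k=0}^{p-1}(-1)^k\cA_k+\tfrac12\cA_p,\qquad
  \cZ(R)=\Theta_1\big((\cJ R)G+G^\dagger(\cJ R)^\dagger\big),\qquad
  \cE(R)=R-\cZ(R)G^\dagger .
\]
Each $\cZ(R)$ is Hermitian and lies in the range of $\Sy$. In particular, $\cE$
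preserves $\cR$. We have $\cE=\id-(\cL+\cA_1)\cJ$ and $\|\cJ\|\prec1$. By
\eqref{eq:approx2} the sum telescopes, leaving
\[
  \big\|\cE-\tfrac12(\cA_p-\cA_{p+1})\big\|\prec\eta .
\]
By \eqref{eq:limit}, $\cA_pR$ and $\cA_{p+1}R$ are within $2^{-m}\|G\|^2\|R\|_2$ of
$G^\dagger GR$ and $G^\dagger(GR)^\dagger$ respectively. These coincide for $R\in\cR$, so
$\|\cE|_{\cR}\|\prec\eta$.

Put $R_0=G^\dagger-Z_1G^\dagger\in\cR$. For fixed $j$, the matrix
$\cZ\cE^j(Z_1G^\dagger)$ is a linear combination, with bounded real coefficients, of
polynomially many square terms of bounded length. Each contains the argument
$Z_1G^\dagger$ or its adjoint in one designated place. Replacing that argument by
$G^\dagger$ is the contraction used in \eqref{eq:approx1}. Therefore, in operator norm,
\begin{equation}\label{eq:neumann}
  \|\cZ\cE^jR_0\|\prec\eta\qquad\text{for each fixed }j .
\end{equation}

Set $\delta=2^{-\varepsilon m/5}$ and $J=\lceil30/\varepsilon\rceil$. With probability at
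least $1-2^{-m}$, we have $\|\cJ\|\le2^m$ and all of the following are at most $\delta$:
the norms in \eqref{eq:approx1} for $k\le p$, the norms in \eqref{eq:neumann} for $j<J$,
and $\|\cE|_{\cR}\|$. We work on this event from now on. It gives $\|G\|\le2$, and since
$\kappa\le2^m$, also $\|\cZ\|\le2^{2m+2}$. The series $\cZ_*=\sum_{j\ge0}\cZ\cE^j$
converges on $\cR$, and
\begin{equation}\label{eq:inverse}
  \cZ_*(R)\,G^\dagger=\sum_{j\ge0}(\cE^j-\cE^{j+1})R=R,\qquad\|\cZ_*\|\le2^{2m+3}.
\end{equation}
Define $Z=Z_1+\cZ_*(R_0)$, so that $ZG^\dagger=G^\dagger$. The first $J$ terms of
$\cZ_*(R_0)$ each have operator norm at most $\delta$. Since $\|R_0\|_2\le2^m$, the
remainder has Hilbert--Schmidt norm at most $2^{3m+3}\delta^J\le\delta$. Thus
$\|Z-Z_1\|\le(J+1)\delta$.

\medskip\noindent\emph{The spectral gap.} Let $P=G^\dagger(GG^\dagger)^{-1}G$ be the
projector onto the support of $W$, and put $x_k=\|Z_k-P\|$. By \eqref{eq:approx1},
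$\|Z_kP-P\|\le2\delta$. Expanding the square of the Hermitian matrix $Z_k-P$ gives
\[
  2x_k-1\le x_k^2\le x_{2k}+5\delta\qquad(k\le p/2).
\]
So the numbers $y_k=1-x_k+5\delta$ satisfy $y_{2k}\le2y_k$. By \eqref{eq:limit} and
$\|G^\dagger G-P\|\le\delta$, we have $x_p\le5\delta$, that is, $y_p\ge1$. Hence
$y_1\ge1/p$, and for large $m$,
\[
  \|Z-P\|\le1-\frac1{2m}+(J+6)\delta\le1-\frac1{3m}.
\]
Since $Z$ is Hermitian and $ZP=P$, it follows that
\begin{equation}\label{eq:gap}
  \frac{1-P}{3m}\le1-Z\le2(1-P).
\end{equation}

\medskip\noindent\emph{Excluding rivals.} Finally, let $W'\ge0$, and put
$\Delta=W'-W$ and $\zeta=\|\Sy\Delta\|_2$. Split $\Delta=\Delta_\parallel+\Delta_\perp$,
where $\Delta_\perp=(1-P)W'(1-P)\ge0$. The matrix $1-Z$ lies in the range of $\Sy$ and
annihilates $W$, so \eqref{eq:gap} gives
\[
  \|\Delta_\perp\|_2\le\tr\Delta_\perp\le3m\tr\big((1-Z)\Delta\big)\le6m\sqrt N\,\zeta .
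\]
Next let $Z'=\cZ_*(\Delta_\parallel G^\dagger)$, which is Hermitian and lies in the range
of $\Sy$. By \eqref{eq:inverse}, $(Z'-\Delta_\parallel)P=0$, so $Z'-\Delta_\parallel$ is
orthogonal to $\Delta_\parallel$. Therefore
\[
  \|\Delta_\parallel\|_2^2=\tr(Z'\Delta)-\tr(Z'\Delta_\perp)
  \le2^{2m+4}\,\|\Delta_\parallel\|_2\,\big(\zeta+\|\Delta_\perp\|_2\big).
\]
Together these give $\|\Delta\|_2\le2^{Cm}\zeta$. In particular, $\zeta=0$ forces $W'=W$.
\end{proof}

\section{Failure above the threshold}

On the other side of the threshold, identification fails even if the observer is
told the temporal order. No lower bound on $F$ beyond $F\ge d$ is needed.

\begin{thm}\label{thm:nonid}
Fix $d\ge2$ and $\varepsilon\in(0,1]$. For all sufficiently large $m$, a scrambling
model of size $m$ with
\[
  E\ge2^{\varepsilon m}\Big(\frac{d^2+1}{2}\Big)^{n}F
\]
is, with probability at least $1-2^{-m}$, observationally equivalent to an ordered
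model whose process operator satisfies $\|NW^\natural-1\|\le2^{-\varepsilon m/5}$. On
this event the following hold.
\begin{enumerate}
\item[\textup{(a)}] Any interventional probability on which some two observationally
equivalent ordered models disagree is also undetermined among the ordered models
equivalent to $W$. This includes the probability of $y$ when $X_t$ is set to $\phi$,
for every $t$ and all unit vectors $\phi,y$.
\item[\textup{(b)}] If also $E\le2^{-\varepsilon m}d^{2n}F$, then a single interventional
run distinguishes $W$ from $W^\natural$ with error probability at most
$2^{1-\varepsilon m}$.
\end{enumerate}
\end{thm}
\begin{proof}
Apply Proposition~\ref{prop:compare}(b) with $E_0=\lceil s^nF\rceil$ to
\[
  B(g)=N\Sy(g^\dagger g)=s^nF\,\Theta_1(g^\dagger g).
\]
Proposition~\ref{prop:gauss}, applied to $\sqrt{E_0}\,g_0$, gives $\|B(g_0)\|\prec1$. The
pair $g^\dagger,g$ is joined by a hidden wire, and contracting it turns $B$ into $1$. So
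$\|N\Sy W-1\|\prec\eta$. In particular, $\Sy W$ is positive with high probability, in
the spirit of Aubrun's theorem on partial transposes of random states \cite{Aubrun}.
It need not have the form \eqref{eq:comb}, however, so we symmetrize one time at a
time.

For $t\le n$, the truncation $W_t$ is itself a scrambling model, with $t-1$ loci before
the final one, final dimension $d\le F$, and hidden dimension $r/d\ge E$. The same
estimate therefore applies to it. Writing $\Sy_t$ for symmetrization at the loci
before $t$, and $N_t=D^{t-1}\dim I_t$, we have $\|N_t\Sy_tW_t-1\|\prec\eta$ for all
$t\le n+1$. The map taking $W_t$ to $\Delta_t$ commutes with $\Sy_t$, annihilates $1$, and
at most doubles the operator norm. Hence $\|N_t\Sy_t\Delta_t\|\prec\eta$. Put
\[
  W^\natural=\frac1N+\sum_{t=1}^{n+1}(\Sy_t\Delta_t)\otimes\omega_t .
\]
Then $\|NW^\natural-1\|\prec\eta$, so the stated bound holds with the stated
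probability, and it implies $W^\natural>0$. Since $\tr_{I_t}\Sy_t\Delta_t=0$, the operator
$W^\natural$ comes from an ordered model. Since $\Sy\Sy_t=\Sy$, that model is
observationally equivalent to the given one.

For (a), suppose equivalent ordered models $W',W''$ disagree on the probability in
question. For all sufficiently small $c$, the operator $W^\natural+c(W'-W'')$ is
positive, has the form \eqref{eq:comb}, and is equivalent to $W$. The probability
varies with $c$. Example~\ref{ex:do} supplies the stated instances.

For (b), use maximally entangled pairs to prepare the state corresponding to the
process operator, and measure the projector $P$ onto the support of $W$. Its rank is
at most $E$, so $\tr PW=1$, whereas $\tr PW^\natural\le2E/N$.
\end{proof}

The proofs of Theorems~\ref{thm:id} and~\ref{thm:nonid} use the distribution of the
independent unitaries $U_t$ only through moments whose order is bounded in terms of
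$d$ and $\varepsilon$. Both theorems therefore hold for unitary designs of that order.

\section{Conclusion}

A quantum causal effect that cannot be identified from a diagram may still be
identified from the data. For recurrent systems this always happens in the limit of
long records. For scrambling systems it happens abruptly, when the hidden dimension
falls below roughly $((d^2+1)/2)^nF$. Between that value and $d^{2n}F$ lies a regime
in which the observations are exactly those of a process close to white noise,
although one intervention would tell the two apart.

Three limitations remain. Theorem~\ref{thm:id} needs the final observed system to
make up a fixed fraction of the size $m$, however small, and we have not determined
the threshold when $Y$ is a single qubit. We have not proved a threshold for one
random unitary applied repeatedly, where Theorem~\ref{thm:rec} gives identification
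but no rate. Finally, as is usual in the theory of identification, our statements
concern exact probabilities. The error bound in Theorem~\ref{thm:id} has an
exponential constant, and it is open which individual effects can be certified from
far fewer samples than the whole process requires.

\end{document}
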